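# THE DIMENSION OF OPTIMAL DISTRIBUTIONS IN FINITE DISCOUNTED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how singular the distribution of the present value is when a general utility is maximized. Suppose that the process is finite and communicating, and that the policy affects the distribution. For every discount factor $\beta$, the least Hausdorff dimension $d$ of an attainable distribution is smaller than one. It equals the dimension of the optimal distribution for a Baire-typical continuous utility. For $C^k$ utilities with derivatives of alternating signs, the same holds with $d$ computed from the $k$-moment optimal actions, if the restricted process satisfies the same assumptions. As $\beta\to1$, $d$ is exponentially small if the average reward can be controlled. If it cannot, and the asymptotic variance under uniform randomization is positive, then $1-d$ has exact order $(1-\beta)^{w-2}$, where the integer $w\ge2$ is read off from the cumulants.

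## 1. Introduction

The present value of a Markov decision process (MDP) is the sum of its discounted rewards. Kadota, Kurano and Yasuda[12] maximized its expected utility for an arbitrary continuous utility $g$, working on the weakly compact set $\Phi(\nu)$ of attainable distributions. They also obtained the moment optimal policies of Jaquette[10] from a nested sequence of restricted processes, which we call $\mathrm{MDP}_k$. Bäuerle and Rieder[3] developed the dynamic programming for Borel state spaces. For exponential utilities in finite MDP's, optimal policies can be taken ultimately stationary (Jaquette[11], Bäuerle, Pitera and Stettner[2]).

Does the optimal distribution in [12] have a density? Without control, this is an arithmetic question about $\beta$. For fair coin rewards there is a density for almost every $\beta>1/2$ (Solomyak[16]), and the dimension is one for every transcendental $\beta>1/2$ (Varjú[17]). The known singular examples in this range have special algebraic parameters (Erdős[5]; see also the preprint [14]).

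In this paper we show that, with control, singularity is typical at every discount factor. All our MDP's are finite, and "typical" is meant in the sense of Baire category.

- In a communicating MDP where the policy affects the distribution, some attainable distribution has dimension less than one (Theorem 3.1).
- If $\mathrm{MDP}_k$ is communicating, a typical $C^k$ utility with alternating derivatives has a unique optimal distribution. Its dimension is the least one attainable in $\mathrm{MDP}_k$ (Theorem 4.1).
- If no state has a stochastically greatest attainable distribution, the optimal distribution of a typical nondecreasing continuous utility is singular (Theorem 4.2).
- For communicating MDP's, we estimate the least dimension as $\beta\to1$. Its distance from one is determined up to constant factors when the policy matters and a variance condition holds (Theorem 5.1).

The closest work we know concerns control of the variance. Fabes and Kenig[6] constructed uniformly parabolic equations with singular transition probabilities. Gurel-Gurevich, Peres and Zeitouni[8] and Armstrong and Zeitouni[1] showed that a controlled martingale can hit a target with much higher probability than a random walk. Here any difference between the actions produces singularity, even if they agree in arbitrarily many moments, and we measure the effect of each moment.

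The random phases in Section 3 are borrowed from the theory of Riesz products (Peyrière[15], Kilmer and Saeki[13]). The category argument in Section 4 follows a pattern from ergodic optimization (Brémont[4]). Section 2 fixes the notation, and Section 5 treats small interest rates.

## 2. Preliminaries

An MDP is given by $(S,\{A(i)\}_{i\in S},q,r)$. The state space $S$ and the action sets $A(i)$ are finite, $q_{ij}(a)$ are the transition probabilities, and $0\le r(i,a,j)\le M$ with $M>0$. Let $X_t,\Delta_t,H_t$ be the state, action and history at time $t$. Policies may be randomized and history dependent. For $0<\beta<1$, put $u:=M/(1-\beta)$ and

$$r_t:=r(X_t,\Delta_t,X_{t+1}),\qquad \mathcal B_{t-1}:=\sum_{l<t}\beta^lr_l,\qquad \mathcal B:=\sum_{l\ge0}\beta^lr_l .$$

Let $F^\nu_\pi$ be the distribution of $\mathcal B$ under an initial distribution $\nu$ and a policy $\pi$, regarded as a measure on $[0,u]$. Let $\Phi(\nu)$ be the set of all $F_\pi^\nu$. We write $i$ for the point mass at the state $i$.

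Given $H_t$, we have $\mathcal B=\mathcal B_{t-1}+\beta^tZ$, and the conditional distribution of $Z$ belongs to $\Phi(X_t)$. We call it the *continuation*. By changing the policy after $H_t$, it can be replaced with any member of $\Phi(X_t)$.

Fix $\nu$. For $g\in C[0,u]$, let $\Phi^*(g)$ be the set of maximizers of $\int g\,dF$ in $\Phi(\nu)$. By Corollary 2.1 and Theorem 3.3 of [12], $\Phi(\nu)$ is weakly compact and $\Phi^*(g)$ contains the distribution of a nonrandomized policy.

**Lemma 2.1.** (i) *If $\mathcal O$ is a weakly open set of distributions, then $\{g\mid\Phi^*(g)\subset\mathcal O\}$ is open in $C[0,u]$.*

(ii) *Let $g,h\in C[0,u]$, $\delta>0$ and $F\in\Phi^*(g+\delta h)$. Then $\int h\,dF\ge\int h\,dF'$ for all $F'\in\Phi^*(g)$. As $\delta\downarrow0$, every limit point of such $F$ maximizes the integral of $h$ over $\Phi^*(g)$.*

*Proof.* If $g_n\to g$ uniformly and $F_n\in\Phi^*(g_n)$, then $\{F_n\}$ has limit points, and all of them lie in $\Phi^*(g)$. This gives (i). For (ii), add the optimality inequalities of $F$ and $F'$, and then pass to the limit. □

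Write $\dim V$ for the Hausdorff dimension of a Borel set $V$, and put

$$\underline{\dim}\,F:=\inf\{\dim V\mid F(V)>0\},\qquad \overline{\dim}\,F:=\inf\{\dim V\mid F(V)=1\}.$$

When these agree we write $\dim F$. If $\overline{\dim}\,F<1$, then $F$ is singular. The *least dimension* of the MDP is

$$d:=\inf\{\underline{\dim}\,F\mid F\in\Phi(i),\ i\in S\}.\tag{2.1}$$

**Lemma 2.2.** (e.g. see Falconer[7]) (i) *If $\overline{\dim}\,F<\alpha$, then $\liminf_{\rho\downarrow0}\log F[x-\rho,x+\rho]/\log\rho<\alpha$ for $F$-almost all $x$.*

(ii) *If $\iint|x-x'|^{-\alpha}F(dx)F(dx')<\infty$, then $\underline{\dim}\,F\ge\alpha$.*

Let $\sigma$ be the policy that always chooses its action uniformly at random, and let $Q$ be its transition matrix. The MDP is *communicating* if $Q$ is irreducible. In that case $p$ denotes the stationary row vector of $Q$.

Put $e(x):=\exp(\sqrt{-1}\,x)$ and $\widehat F(\xi):=\int e(\xi x)F(dx)$, and define

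$$\varphi_i:=\widehat{F^i_\sigma},\qquad \varphi_{ia}(\xi):=\sum_jq_{ij}(a)e(\xi r(i,a,j))\varphi_j(\beta\xi),\qquad \psi_{ia}:=\varphi_{ia}-\varphi_i .$$

Note that $\sum_a\sigma(a|i)\psi_{ia}=0$. The next identity is a Lindeberg-type replacement of one policy by another.

**Lemma 2.3.** *For every policy $\pi$ and integer $\tau\ge0$,*

$$\widehat{F^\nu_\pi}(\xi)=E^\nu_\pi\big[e(\xi\mathcal B_{\tau-1})\varphi_{X_\tau}(\beta^\tau\xi)\big]+\sum_{t\ge\tau}E^\nu_\pi\big[e(\xi\mathcal B_{t-1})\psi_{X_t\Delta_t}(\beta^t\xi)\big].\tag{2.2}$$

*Proof.* Call the first term $I_\tau$. The $t$-th summand is $I_{t+1}-I_t$, and $I_t\to\widehat{F^\nu_\pi}(\xi)$. □

We call the MDP *trivial* at $\beta$ if every $\Phi(i)$ is a singleton. By Lemma 2.3, this happens exactly when all $\psi_{ia}$ vanish identically.

## 3. Singular distributions

In this section we correlate the present value with a prescribed oscillation at each of a geometric sequence of scales.

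Take an integer $L\ge1$ and two randomized stationary policies $\sigma^+,\sigma^-$. Given signs $\epsilon_0,\epsilon_1,\dots$, use $\sigma^{\epsilon_n}$ at the times $nL\le t<(n+1)L$. With independent fair signs we call this the *mixed process*. Let $\bar F$ be its distribution of $\mathcal B$ from $\nu$. Let $\chi_i^\pm$ be its characteristic function of $\mathcal B$ from $i$, given $\epsilon_0=\pm1$.

**Lemma 3.1.** *Fix $\eta\ne0$ and put $b_i:=\chi_i^+(\eta)-\chi_i^-(\eta)$. Suppose that, for a constant $b>0$, the mixed process almost surely satisfies $\liminf_n n^{-1}\sum_{l<n}|b_{X_{lL}}|\ge b$. Then for every finite measure $\mu$ there is $F\in\Phi(\nu)$ with $F\perp\mu$ and*

$$\overline{\dim}\,F\le\overline{\dim}\,\bar F-\delta,\qquad \delta:=\frac{b^2}{50L\log(1/\beta)}.\tag{3.1}$$

*Proof.* Write $b_i=|b_i|\omega_i$ with $|\omega_i|=1$, and put $\xi_n:=\eta\beta^{-nL}$. For a sequence $\theta=(\theta_n)$ on the unit circle, define a policy by choosing at time $nL$

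$$\epsilon_n:=\operatorname{sign}\operatorname{Re}\{\theta_ne(\xi_n\mathcal B_{nL-1})\omega_{X_{nL}}\},$$

where $\operatorname{sign}0:=1$. Let $F_\theta\in\Phi(\nu)$ be its distribution.

Now take the $\theta_n$ independent and uniform, and let $\mathcal F_n$ be generated by $H_{nL}$ and $\theta_0,\dots,\theta_{n-1}$. Each $\epsilon_n$ is fair and independent of $\mathcal F_n$. So we obtain the mixed process, and $\mathcal B$ has distribution $\bar F$.

Put $Y_n:=\operatorname{Re}\{\theta_ne(\xi_n\mathcal B)\}$. On $\{X_{nL}=i\}$,

$$E[Y_n|\mathcal F_n,\theta_n]=\tfrac12\operatorname{Re}\big\{\theta_ne(\xi_n\mathcal B_{nL-1})\big(\chi_i^+(\eta)+\chi_i^-(\eta)+\epsilon_nb_i\big)\big\}.$$

Averaging over $\theta_n$ gives $E[Y_n|\mathcal F_n]=\frac12|b_i|\,E|\operatorname{Re}\theta_n|\ge|b_i|/4$.

Let $Z_n:=Y_n-E[Y_n|\mathcal F_n]$. For $m>n$, the variable $Z_n$ is within $|\eta|u\beta^{(m-n)L}$ of an $\mathcal F_m$-measurable variable. Hence $|EZ_nZ_m|\le2|\eta|u\beta^{(m-n)L}$ and $E(\sum_{l<n}Z_l)^2=O(n)$. Since the $Z_l$ are bounded, the Borel–Cantelli lemma along the squares gives $n^{-1}\sum_{l<n}Z_l\to0$ almost surely. Therefore

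$$\liminf_n n^{-1}W_n(\mathcal B)\ge b/4\quad\text{a.s.},\qquad\text{where }W_n(x):=\sum_{l<n}\operatorname{Re}\{\theta_le(\xi_lx)\}.$$

Put $U_n:=\{x\mid W_n(x)\ge nb/5\}$ and $I_n(x):=[x-\beta^{nL},x+\beta^{nL}]$. The following hold almost surely.

(a) $I_n(\mathcal B)\subset U_n$ for all large $n$. Indeed, the oscillation of $W_n$ on $I_n(x)$ is bounded independently of $n$.

(b) $(\bar F+\mu)(U_n)\le n^2e^{-nb^2/50}$ for all large $n$. Indeed, Hoeffding's inequality gives $P(x\in U_n)\le e^{-nb^2/50}$ for each fixed $x$. Now apply Markov's inequality and the Borel–Cantelli lemma.

(c) For each rational $\alpha>\overline{\dim}\,\bar F$, we have $\bar F(I_n(\mathcal B))\ge\beta^{nL\alpha}$ infinitely often, by Lemma 2.2(i).

By Fubini's theorem we can fix $\theta$ so that (b) holds, and (a) and (c) hold $F_\theta$-almost surely. Then $\limsup U_n$ carries $F_\theta$ and is $\mu$-null. The measure $F_\theta$ is also carried by $\limsup V_n$, where

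$$V_n:=\{x\mid I_n(x)\subset U_n,\ \bar F(I_n(x))\ge\beta^{nL\alpha}\}.$$

By (b), for large $n$ a maximal disjoint family of intervals $I_n(x)$, $x\in V_n$, has at most $n^2\beta^{-nL(\alpha-\delta)}$ members. Their doubles cover $V_n$. So $\dim\limsup V_n\le\alpha-\delta$, and Eq.(3.1) follows. □

We can now state the first main result. It needs no condition on $\beta$ or on the arithmetic of the rewards.

**Theorem 3.1.** *Let the MDP be communicating and nontrivial at $\beta$. There is $\delta>0$ such that, for every $\nu$ and every finite measure $\mu$, some $F\in\Phi(\nu)$ satisfies*

$$F\perp\mu\qquad\text{and}\qquad\overline{\dim}\,F\le\overline{\dim}\,F^\nu_\sigma-\delta .$$

*In particular, $d<1$.*

*Proof.* Choose $j,a,\eta$ with $\psi_{ja}(\eta)\ne0$, and put $\lambda:=1/|A(j)|$. Let $\sigma^\pm$ agree with $\sigma$ outside $j$, and set

$$\sigma^\pm(\cdot|j):=\sigma(\cdot|j)\pm\lambda\big(1_a-\sigma(\cdot|j)\big),$$

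where $1_a$ is the point mass at $a$. For $L=1$ the mixed process is the process under $\sigma$, and $b_j=2\lambda\psi_{ja}(\eta)$. By the ergodic theorem, Lemma 3.1 applies with $b=p_j|b_j|$. □

**Remark 1.** In each such MDP, the existence theorem of [12] fails for bounded Borel utilities. Repeated use of Theorem 3.1 gives $F_1,F_2,\dots\in\Phi(\nu)$ carried by disjoint sets $V_1,V_2,\dots$. For $g=\sum_n(1-1/n)1_{V_n}$, the supremum of the expected utility is $1$ and is not attained.

## 4. g-optimality for typical utilities

We now show that singular distributions are typically the optimal ones.

First we recall the restricted processes from Section 4 of [12]. Put $A_0(i):=A(i)$ and $N_0^*:=1$. Let $\mathrm{MDP}_m$ have the action sets $A_m(i)$, the attainable sets $\Phi_m(i)$ and the least dimension $d_m$. For $m\ge1$, define inductively

$$N_m^*(i):=(-1)^{m+1}\max_{F\in\Phi_{m-1}(i)}(-1)^{m+1}\int z^mF(dz),$$

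$$A_m(i):=\arg\max_{a\in A_{m-1}(i)}(-1)^{m+1}\sum_jq_{ij}(a)\sum_{l=0}^m\binom ml\beta^lr(i,a,j)^{m-l}N_l^*(j).$$

Each step is an ordinary discounted problem with the factor $\beta^m$. Its optimality equation and the finiteness of the action sets give two facts.

(M1) Every member of $\Phi_m(i)$ has the moments $N_1^*(i),\dots,N_m^*(i)$.

(M2) There is $c_m>0$ such that $(-1)^{m+1}(N_m^*(i)-E^i_\pi\mathcal B^m)\ge c_m$ for every policy $\pi$ of $\mathrm{MDP}_{m-1}$ whose first action lies outside $A_m(i)$.

The utilities that match this hierarchy form the open set

$$\mathcal U_k:=\{g\in C^k[0,u]\mid(-1)^{m+1}g^{(m)}>0\text{ on }[0,u]\text{ for }1\le m\le k\},$$

with the $C^k$ topology. Thus $\mathcal U_0=C[0,u]$, and the members of $\mathcal U_2$ are increasing and concave. Let $\mathcal I$ be the closed set of nondecreasing functions in $C[0,u]$. All of these are Baire spaces. A property is *typical* if it holds on a countable intersection of dense open subsets.

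**Lemma 4.1.** *For typical $g$ in $\mathcal U_k$, and for typical $g$ in $\mathcal I$, the set $\Phi^*(g)$ has a single element $F_g$.*

*Proof.* Consider the set of $g$ for which the $m$-th moment varies by less than $1/n$ on $\Phi^*(g)$. It is open by Lemma 2.1(i). The convex function $\delta\mapsto\max_F\int(g+\delta z^m)\,dF$ is differentiable at all but countably many $\delta>0$. The $m$-th moment of each member of $\Phi^*(g+\delta z^m)$ is a subgradient at $\delta$, so the set is dense. Intersect over $m$ and $n$, and recall that moments determine a measure on $[0,u]$. □

The next lemma adapts Jaquette's argument[11] for exponential utilities.

**Lemma 4.2.** *For $g\in\mathcal U_k$ there is $T$ such that every $(\nu,g)$-optimal policy satisfies $\Delta_t\in A_k(X_t)$ almost surely for all $t\ge T$.*

*Proof.* We use induction on $m\le k$. Suppose that optimal policies use only actions of $\mathrm{MDP}_{m-1}$ from some time on. At a later time $t$, condition on values of $H_t$ and $\Delta_t$ of positive probability. Write $s=\mathcal B_{t-1}$ and $i=X_t$. The conditional distribution $G$ of $\beta^{-t}(\mathcal B-s)$ lies in $\Phi_{m-1}(i)$, and it must maximize $\int g(s+\beta^tz)G(dz)$ over $\Phi(i)$.

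Suppose $\Delta_t\notin A_m(i)$, and take $G^*\in\Phi_m(i)$. By Taylor's formula, (M1) and (M2),

$$\int g(s+\beta^tz)(G^*-G)(dz)\ge\frac{\beta^{tm}}{m!}\big(c_m\min|g^{(m)}|-o(1)\big)$$

as $t\to\infty$, uniformly in $s$ and $G$. This is impossible for large $t$. □

**Lemma 4.3.** *Let the MDP be communicating and $0<\epsilon<1$. There is a Borel set $V$ with $\dim V<d+\epsilon$ such that every $\Phi(i)$ contains some $G$ with $G(V)>1-\epsilon$.*

*Proof.* By Eq.(2.1), some policy gives positive probability to $\{\mathcal B\in V'\}$ for a set $V'$ with $\dim V'<d+\epsilon$. By Lévy's zero-one law, the conditional probability of this event exceeds $1-\epsilon$ after some finite history, ending in a state $j$. Its continuation gives mass greater than $1-\epsilon$ to an affine image of $V'$.

From any $i$, use $\sigma$ until the first visit to $j$, and then use this continuation. There are countably many finite histories, so a countable union of affine images of $V'$ serves as $V$. □

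We call a continuous function a *staircase* if it is locally constant outside a compact set $K$ of dimension zero. Staircases are dense in $C[0,u]$ and in $\mathcal I$. To see this, interpolate on a fine grid by affine copies of the distribution function of a nonatomic measure on a Cantor set of dimension zero. Given $K$, we call a history $H_t$ *free* if $[\mathcal B_{t-1},\mathcal B_{t-1}+\beta^tu]$ does not meet $K$.

**Theorem 4.1.** *Let $k\ge0$, and let $\mathrm{MDP}_k$ be communicating. For each $\nu$ and typical $g\in\mathcal U_k$, the optimal distribution $F_g$ is unique and*

$$\dim F_g=d_k .\tag{4.1}$$

*If $\mathrm{MDP}_k$ is nontrivial, then $d_k<1$, so $F_g$ is singular.*

*Proof.* Uniqueness is Lemma 4.1, and $d_k<1$ is Theorem 3.1. By Lemma 4.2, $F_g$ is a finite mixture of affine images of members of the sets $\Phi_k(i)$. Hence $\underline{\dim}\,F_g\ge d_k$.

Let $O_n$ be the set of $g\in\mathcal U_k$ for which some countable union $U$ of open intervals $J_l$ satisfies

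$$\sum_l|J_l|^{d_k+1/n}<2^{-n},\qquad F(U)>1-2^{-n}\ \text{ for all }F\in\Phi^*(g).\tag{4.2}$$

It is open by Lemma 2.1(i). If $g\in\bigcap_nO_n$, the lower limit of the corresponding sets $U$ carries $F_g$ and has dimension at most $d_k$. So it remains to show that $O_n$ is dense.

The $g\in\mathcal U_k$ for which $g^{(k)}$ is a staircase are dense. Fix such a $g$, an optimal policy, and $T$ from Lemma 4.2. Let $\tau$ be the first $t\ge T$ at which $H_t$ is free. If $\tau=\infty$, then $\mathcal B\in K$. If $\tau<\infty$, then $g$ is a polynomial of degree at most $k$ on the remaining range of $\mathcal B$. By (M1), all continuations in $\Phi_k(X_\tau)$ then have the same expected utility.

At time $\tau$ we may therefore switch to the continuation given by Lemma 4.3 for $\mathrm{MDP}_k$, with $\epsilon=2^{-n}$. This yields $F'\in\Phi^*(g)$ which gives mass greater than $1-2^{-n}$ to a set of dimension less than $d_k+1/n$.

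Cover this set by a union $U$ satisfying the first condition in Eq.(4.2). Choose a smooth $h$ with $0\le h\le1_U$ and $\int h\,dF'>1-2^{-n}$. By Lemma 2.1(ii), $g+\delta h\in O_n$ for all small $\delta>0$. □

In particular, in a communicating MDP the infimum in Eq.(2.1) is attained from every initial distribution by a nonrandomized policy. If each $A_1(i)$ is a singleton, then $\mathrm{MDP}_1$ is trivial. So for $k\ge1$ the singularity statement concerns processes with ties, as moment optimality itself does.

**Remark 2.** The dependence on the history can be the only source of singularity. Fix $k\ge0$. Take the states $0$ and $(y,l)$, where $y\in\{0,1\}$ and $0\le l\le k+1$. At $0$, the action $a\in\{0,1\}$ leads to each $(y,l)$ with $l\equiv a \pmod 2$ with probability $2^{-k-1}\binom{k+1}l$, and the reward is $y+l$. All other states return to $0$ with reward $0$.

The two reward distributions first differ in the moment of order $k+1$. So $\mathrm{MDP}_k$ is the whole MDP, and it is communicating and nontrivial. Let $\beta^2=1/2$. Under any Markov policy, the discounted sum of the $y$'s is uniform on $[0,2]$ and independent of the $l$'s. Thus every Markov policy gives a density bounded by $1/2$, although $F_g$ is singular for typical $g\in\mathcal U_k$.

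For utilities that are only continuous and nondecreasing, no ties are needed. A member $G$ of $\Phi(i)$ is *stochastically greatest* if $G[x,u]\ge G'[x,u]$ for all $x$ and all $G'\in\Phi(i)$. Such a member is optimal from $i$ for every $g\in\mathcal I$, so we exclude it.

**Theorem 4.2.** *Suppose that no $\Phi(i)$ has a stochastically greatest member. For each $\nu$ and typical $g\in\mathcal I$, the optimal distribution is unique and singular.*

*Proof.* Uniqueness is Lemma 4.1. Choose $G_i\in\Phi(i)$ with the maximal mean $N_1^*(i)$. By assumption, some $G_i'\in\Phi(i)$ has $G_i'[x,u]>G_i[x,u]$ on an interval of $x\in(0,u]$. For a $2u$-periodic function $f$ of mean zero, put

$$\Gamma_i(y):=\max_{G\in\{G_i,G_i'\}}\Big\{\int\big(z+f(y+z)\big)G(dz)-N_1^*(i)\Big\}.$$

The term for $G_i$ has mean zero in $y$. For the sawtooth $f(x)=u-(x\bmod2u)$ and $y=-x\in[-u,0)$, the other term exceeds it by $2u(G_i'[x,u]-G_i[x,u])$. So every $\Gamma_i$ has positive mean.

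These means are continuous in $f$ for the $L^1$ norm over a period. By mollifying the sawtooth and shrinking it slightly, we get a smooth $f$ with $1+f'>0$ for which all the means are at least some $c>0$. Put $C_0:=\max|f|+c$.

Let $v$ be a rational polynomial that is positive on $[0,u]$. Let $O_{v,n}$ be the set of $g\in\mathcal I$ for which some continuous $\zeta$ satisfies

$$|\zeta|\le C_0,\qquad\sup_x\Big|\int_0^x\zeta(z)\,dz\Big|<\frac1n,\qquad\int v(\zeta-c)\,dF>-\frac1n\ \text{ for all }F\in\Phi^*(g).\tag{4.3}$$

It is open by Lemma 2.1(i). Suppose that $g$ lies in every $O_{v,n}$, and let $F_s$ be the singular part of $F\in\Phi^*(g)$. As $n\to\infty$, the integral of $v\zeta$ against $F-F_s$ tends to zero. Hence $c\int v\,dF\le C_0\int v\,dF_s$ for every $v$. So $cF\le C_0F_s$, and $F$ is singular.

To prove that $O_{v,n}$ is dense, let $g\in\mathcal I$ be a staircase. Choose a smooth function $b$ with $0\le b\le c$, with $b=c$ near $K$, and with $\int b<1/(2n)$. Let $\Xi$ be a primitive of $v$. For $\theta\in[0,2u]$ put

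$$\zeta_\theta(x):=f(\beta^{-t}x+\theta)+b(x),\qquad h_\theta:=\beta^{-t}\Xi+v(\zeta_\theta-c).$$

For large $t$, the function $h_\theta$ is increasing and $\zeta_\theta$ satisfies the first two conditions in Eq.(4.3).

Let $F_0$ maximize $\int\Xi\,dF$ over $\Phi^*(g)$, and take a policy with distribution $F_0$. Write $s=\mathcal B_{t-1}$ and $i=X_t$. After each free history $H_t$, switch to a continuation attaining $\Gamma_i(\beta^{-t}s+\theta)$. The resulting distribution $F_\theta'$ is still in $\Phi^*(g)$. As $t\to\infty$ we have, uniformly,

$$\beta^{-t}\Xi(s+\beta^tz)=\beta^{-t}\Xi(s)+v(s)z+o(1),$$

$$h_\theta(s+\beta^tz)=\beta^{-t}\Xi(s)+v(s)\{z+f(\beta^{-t}s+\theta+z)+b(s)-c\}+o(1).$$

Compute $\int h_\theta\,dF_\theta'-\beta^{-t}\int\Xi\,dF_0$ by conditioning on $H_t$. A free history contributes at least $v(s)\{\Gamma_i(\beta^{-t}s+\theta)-c\}-o(1)$. For any other history $b(s)=c$, and the contribution has mean $o(1)$ in $\theta$. Averaging over $\theta$, we see that for large $t$ some $\theta$ makes the difference greater than $-1/n$.

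Since $\int\Xi\,dF\le\int\Xi\,dF_0$ on $\Phi^*(g)$, every maximizer $F$ of $\int h_\theta\,dF$ over $\Phi^*(g)$ satisfies the third inequality in Eq.(4.3). By Lemma 2.1(ii) and compactness, $g+\delta h_\theta\in O_{v,n}$ for small $\delta>0$. □

## 5. Small interest rates

In this section a communicating $(S,\{A(i)\},q,r)$ is fixed, and we estimate $d=d(\beta)$ as $\beta\to1$. Put $N:=1/(1-\beta)$. The positive constants $c,C$ may change from line to line, but they depend neither on $\beta$ nor on the policy.

Let $\gamma$ be the average reward of $\sigma$. Let $h$ be the solution of its Poisson equation with $ph=0$, and put

$$\tilde r(i,a,j):=r(i,a,j)+h(j)-h(i)-\gamma .$$

Under $\sigma$, the variables $\tilde r_t:=\tilde r(X_t,\Delta_t,X_{t+1})$ are martingale differences. Summation by parts gives, uniformly in $L\le\infty$,

$$\sum_{t<L}\beta^t(r_t-\gamma)=\sum_{t<L}\beta^t\tilde r_t+O(1).\tag{5.1}$$

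We call the MDP *nondegenerate* if $\tilde r\ne0$ on some transition of positive probability. This says that the asymptotic variance of the rewards under $\sigma$ is positive.

Let $\kappa_m(i)$ and $\kappa_m(i,a)$ be the $m$-th cumulants corresponding to $\varphi_i$ and $\varphi_{ia}$. The next lemma is a discounted form of the usual perturbation of the leading eigenvalue.

**Lemma 5.1.** *There is $R>0$ with the following properties.*

(i) *$\sum_{m\ge1}|\kappa_m(i,a)-\kappa_m(i)|(2R)^m/m!\le1$ for all $i,a,\beta$.*

(ii) *If the MDP is nondegenerate, then $|\varphi_i(\eta)|\le Ce^{-cN\eta^2}$ for $|\eta|\le R$ and large $N$.*

*Proof.* We work in the Banach algebra of real power series with the norm $\|f\|=\sum|f_m|R_0^m$, where $R_0$ is small. Put $Q(z)_{ij}:=\sum_a\sigma(a|i)q_{ij}(a)e^{zr(i,a,j)}$. We seek a scalar series $\lambda$ and a vector $v=\mathbf 1+x$, with $x(0)=0$ and $px=0$, such that

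$$Q(z)v(\beta z)=\lambda(z)v(z).$$

With $y(z):=(Q(z)-Q)v(\beta z)$ and $\lambda:=1+py$, this equation becomes

$$x(z)-Qx(\beta z)=y(z)-(py(z))v(z).\tag{5.2}$$

The left side acts on the $m$-th coefficient as $I-\beta^mQ$. On $\{x\mid px=0\}$, the matrices $I-\rho Q$, $0\le\rho\le1$, have uniformly bounded inverses. The right side vanishes at $0$ and is annihilated by $p$. On $\|x\|\le1$ its norm and its Lipschitz constant are $O(R_0)$. So the contraction principle solves Eq.(5.2), with $\|x\|+\|\lambda-1\|=O(R_0)$ uniformly in $\beta$.

The vector $\Psi(z):=v(z)\prod_{t\ge0}\lambda(\beta^tz)$ satisfies $\Psi(z)=Q(z)\Psi(\beta z)$ and $\Psi(0)=\mathbf 1$. These relations determine its coefficients, so $\Psi_i(z)=E^i_\sigma e^{z\mathcal B}$. Consequently

$$\sum_{m\ge1}\frac{\kappa_m(i,a)-\kappa_m(i)}{m!}z^m=\log\frac{\sum_jq_{ij}(a)e^{zr(i,a,j)}v_j(\beta z)}{\lambda(z)v_i(z)} .$$

Fix $R_0$ so small that this series, $\log v_i$ and $\log\lambda=\sum\lambda_mz^m$ all have norm at most $1$. This proves (i) for $R\le R_0/2$.

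We also have $\kappa_2(i)=2\lambda_2/(1-\beta^2)+O(1)$. In the nondegenerate case, Eq.(5.1) gives $\kappa_2(i)\ge cN$ for large $N$, and hence $\lambda_2\ge c$. So

$$\log|\lambda(\sqrt{-1}\,\eta)|=-\lambda_2\eta^2+O(\eta^4)\le-c\eta^2$$

for $|\eta|\le R$, if $R$ is small enough. The product formula for $\Psi$ now gives (ii). □

The moments under $\sigma$ solve linear equations with the matrices $I-\beta^mQ$. So $\kappa_m(i,a)-\kappa_m(i)$ is a rational function of $\beta$, and it is bounded by Lemma 5.1. Let $l_m(i,a)\in\{0,1,\dots,\infty\}$ be the order of its zero at $\beta=1$. We define the *index* of the MDP by

$$w:=\min_{m\ge1,\ i\in S,\ a\in A(i)}\{m+2\,l_m(i,a)\}.\tag{5.3}$$

Then $w=\infty$ exactly when the MDP is trivial at every $\beta$.

Since $\kappa_1(i)=N\gamma+h(i)+o(1)$, the gap $\kappa_1(i,a)-\kappa_1(i)$ tends to $\sum_jq_{ij}(a)\tilde r(i,a,j)$. Thus $w\ge2$ exactly when the $\tilde r_t$ are martingale differences under every policy. In that case every policy has the average reward $\gamma$, and Eq.(5.1) gives

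$$E^i_\pi(\mathcal B-N\gamma)^2\le CN\qquad\text{for all }i\text{ and }\pi .\tag{5.4}$$

**Lemma 5.2.** *Let $w<\infty$, and put $D_{ia}:=\psi_{ia}/\varphi_i$ and $y:=\sqrt N\eta$. There are polynomials $f_{ia}$ without constant term, not all zero, such that for large $N$*

$$|D_{ia}(\eta)|\le CN^{-w/2}(|y|+|y|^w)\qquad(|\eta|\le R),\tag{5.5}$$

$$N^{w/2}D_{ia}(\eta)=f_{ia}(y)+O(N^{-1/2}|y|)\qquad(|y|\le1).\tag{5.6}$$

*Proof.* Write $\log(1+D_{ia}(\eta))=\sum_{m\ge1}\alpha_m\eta^m$. By Lemma 5.1(i), for $|\eta|\le R$ this sum has modulus at most $1$, and its terms with $m>w$ add up to $O(|\eta|^{w+1})$. For $m\le w$, the number $N^{(w-m)/2}\alpha_m$ equals a constant plus $O(N^{-1/2})$. The constant is nonzero exactly when $m+2l_m(i,a)=w$. Take these constants as the coefficients of $f_{ia}$, and exponentiate. □

The index governs the least dimension as follows.

**Theorem 5.1.** *Let the MDP be communicating. For all $\beta$ sufficiently close to $1$, the following hold.*

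(i) *If $w=1$, then $d(\beta)\le\exp\{-c/(1-\beta)\}$.*

(ii) *If $2\le w<\infty$, then $1-d(\beta)\ge c(1-\beta)^{w-2}$.*

(iii) *If $2\le w<\infty$ and the MDP is nondegenerate, then $1-d(\beta)\le C(1-\beta)^{w-2}$.*

*Proof.* For a pair $(j,a)$, let $\sigma_{ja}$ agree with $\sigma$ outside $j$ and use $\frac12(\sigma(\cdot|j)+1_a)$ at $j$. Its chain is irreducible.

(i) Choose $(j,a)$ with $\sum_lq_{jl}(a)\tilde r(j,a,l)\ne0$. Then $\sigma$ and $\sigma_{ja}$ have different average rewards. Rename them $\sigma^\pm$, with the average rewards $\gamma_0\pm2\ell$, where $\ell>0$. Fix $\delta>0$ with $\delta(M+\ell)\le(1-\delta)\ell$, and put

$$L:=\lfloor\delta N\rfloor,\qquad\rho:=\beta^L,\qquad Y_n:=N^{-1}\sum_{t<L}\beta^t(r_{nL+t}-\gamma_0).$$

Then $c\le1-\rho\le\delta$ and $|Y_n|\le(1-\rho)M$.

We define a policy together with numbers $z_n\in[-\ell,\ell]$, starting from $z_0=0$. In block $n$, use $\sigma^-$ if $z_n\ge0$ and $\sigma^+$ otherwise. By the choice of $\delta$, the number $(z_n+Y_n)/\rho$ is within $\ell$ of $z_n$. So there is a digit $\epsilon_{n+1}\in\{0,\pm1\}$, taken to be $0$ whenever possible, such that

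$$z_{n+1}:=(z_n+Y_n)/\rho-\ell\epsilon_{n+1}\in[-\ell,\ell].$$

Telescoping gives $\mathcal B=N(\gamma_0+\ell\sum_{n\ge1}\rho^n\epsilon_n)$.

When $\sigma^\pm$ is used, the digit is $0$ provided that $\pm Y_n\ge(1-\rho)\ell$. By the analogue of Eq.(5.1) for $\sigma^\pm$ and Azuma's inequality, this fails with conditional probability at most $\varepsilon:=e^{-cN}$. By the strong law for martingales, almost surely at most $2\varepsilon n$ of the first $n$ digits are nonzero, for all large $n$.

There are at most $\exp(Cn\sqrt\varepsilon)$ such strings, and each confines $\mathcal B$ to an interval of length $CN\rho^n$. Hence $d\le C\sqrt\varepsilon/\log(1/\rho)$, which proves (i).

(ii) Choose $(j,a)$ with $f_{ja}\ne0$, and let $\alpha y^m$ be the lowest term of $f_{ja}$. Put $\sigma^+:=\sigma_{ja}$, $\sigma^-:=\sigma$ and $\eta:=y/\sqrt N$, where $0<y\le1$. By Eq.(2.2),

$$\widehat{F^i_{\sigma^+}}(\eta)-\varphi_i(\eta)=\frac12\sum_{t\ge0}D_{ja}(\beta^t\eta)\,E^i_{\sigma^+}\big[1_{\{X_t=j\}}e(\eta\mathcal B_{t-1})\varphi_j(\beta^t\eta)\big].$$

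The last expectation is that of $1_{\{X_t=j\}}e(\eta\mathcal B)$ under the policy which switches from $\sigma^+$ to $\sigma$ at time $t$. By Eq.(5.4), it equals $e(\eta N\gamma)\{P^i_{\sigma^+}(X_t=j)+O(y)\}$. Irreducibility gives $\sum_t\beta^{tm}P^i_{\sigma^+}(X_t=j)\ge cN$. So Eq.(5.6) yields

$$\big|\widehat{F^i_{\sigma^+}}(\eta)-\varphi_i(\eta)\big|\ge N^{1-w/2}\big(cy^m-Cy^{m+1}-CN^{-1/2}\big),$$

with constants independent of $y$. Fix a small $y$. For large $N$ and all $i$, the right side is at least $2c_*N^{1-w/2}$, where $c_*>0$.

Consider two policies that agree before time $L$. In Eq.(2.2) with $\tau=L$ they have the same first term. By Eq.(5.5), their characteristic functions at $\eta$ differ by at most

$$2\sum_{t\ge L}\max_{i,a}|\psi_{ia}(\beta^t\eta)|\le C\beta^LN^{1-w/2}.$$

Averaging over the later signs, we get the same bound for $|\chi_i^\pm(\eta)-\widehat{F^i_{\sigma^\pm}}(\eta)|$ in the mixed process of Section 3.

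Take $L=\lceil C_*N\rceil$ with a large constant $C_*$. Then $|b_i|\ge c_*N^{1-w/2}$ for all $i$, while $L\log(1/\beta)$ stays bounded. Lemma 3.1 gives $d\le1-cN^{2-w}$.

(iii) There is nothing to prove if $w=2$, so let $w\ge3$. Fix any initial state and any policy, with distribution $F$. For a finite measure $\mu$ and $\Lambda>0$, put

$$J(\mu,\Lambda):=\int|\widehat\mu(\xi)|^2e^{-\xi^2/\Lambda^2}d\xi=C_1\Lambda\iint e^{-\Lambda^2(x-x')^2/4}\mu(dx)\mu(dx'),$$

where $C_1=\int e^{-\xi^2}d\xi$. This quantity increases with $\mu$ and with $\Lambda$, and $J(\mu,\lambda\Lambda)\le\lambda J(\mu,\Lambda)$ for $\lambda\ge1$. Put

$$\Lambda_t:=\beta^{-t}N^{-1/2},\qquad J_t:=J(F,\Lambda_t),\qquad\mu_{tia}:=P(\mathcal B_{t-1}\in\cdot\,,\ X_t=i,\ \Delta_t=a).$$

We first claim that

$$J(\mu_{tia},\lambda\Lambda)\le C\lambda J(F,\Lambda)\qquad\text{for }\lambda\ge1\text{ and }\Lambda\le\Lambda_t.\tag{5.7}$$

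Take two independent copies of the process, and write $\mathcal B-\mathcal B'=Y+Z$ with $Y=\mathcal B_{t-1}-\mathcal B'_{t-1}$. Given both histories, Eq.(5.4) bounds the conditional mean of $\Lambda^2Z^2$ by $C$. Since $(Y+Z)^2\le2Y^2+2Z^2$, Jensen's inequality gives

$$Ee^{-\Lambda^2(Y+Z)^2/4}\ge c\,Ee^{-\Lambda^2Y^2/2}.$$

So $J(F,\Lambda)\ge cJ(\sum_{i,a}\mu_{tia},\sqrt2\Lambda)$, and Eq.(5.7) follows.

Next put $\omega(y):=ye^{-c_0y^2}$ with a small $c_0\in(0,1)$. Lemma 5.1(ii) and Eq.(5.5) give

$$|\psi_{ia}(\eta)|\le CN^{-w/2}\omega(\sqrt N|\eta|)\qquad(|\eta|\le R).$$

The same bound holds for $|\varphi_i(\eta)|$ when $R/2\le|\eta|\le R$, because then $1\le CN^{-w/2}(\sqrt N|\eta|)^w$.

For $|\xi|>R$, apply Eq.(2.2) with the least $\tau$ such that $\beta^\tau|\xi|\le R$. With $y_t:=|\xi|/\Lambda_t$ we obtain

$$|\widehat F(\xi)|\le CN^{-w/2}\sum_{t\ge0}\sum_{i,a}\omega(y_t)|\widehat\mu_{tia}(\xi)| .$$

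Since $\omega(y)\le C\min(y,1/y)$ and $y_{t+1}=\beta y_t$, we have $\sum_t\omega(y_t)\le CN$. By the Cauchy–Schwarz inequality,

$$|\widehat F(\xi)|^2\le CN^{1-w}\sum_{t\ge0}\sum_{i,a}\omega(y_t)|\widehat\mu_{tia}(\xi)|^2\qquad(|\xi|>R).\tag{5.8}$$

Multiply Eq.(5.8) by $e^{-y_T^2}$ and integrate, using

$$\omega(y_t)e^{-y_T^2}\le Ce^{-c_0y_t^2/2}\quad(t<T),\qquad\omega(y_t)e^{-y_T^2}\le C\beta^{t-T}e^{-y_T^2/2}\quad(t\ge T).$$

The range $|\xi|\le R$ contributes at most $2R$ to $J_T$. So Eq.(5.7) gives

$$J_T\le2R+CN^{1-w}\sum_{t<T}J_t+CN^{2-w}J_T .$$

Here $J_T$ is finite. Since $w\ge3$, the last term is at most $J_T/2$ for large $N$. By induction on $T$ and the inequality $\log(1/\beta)\ge1/N$,

$$J_T\le4R(1+2CN^{1-w})^T\le4R\beta^{-\delta T},\qquad\delta:=2CN^{2-w}.$$

Therefore, for all $T$,

$$(F\times F)\{|x-x'|\le\sqrt N\beta^T\}\le CJ_T/\Lambda_T\le C\sqrt N\beta^{(1-\delta)T}.$$

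The integral in Lemma 2.2(ii) is thus finite for every $0<\alpha<1-\delta$, and $\underline{\dim}\,F\ge1-\delta$. □

Finally we return to the optimal distributions. By induction on $m$, the set $A_m(i)$ is determined near $\beta=1$ by comparing finitely many rational functions of $\beta$. So $\mathrm{MDP}_k$ does not depend on $\beta$ when $\beta$ is close to $1$ (cf. Jaquette[9]). If it is communicating, (M1) shows that its index $w_k$ is at least $k+1$. Theorems 4.1 and 5.1 now give the following.

**Corollary 5.1.** *Let $k\ge1$. Suppose that, for $\beta$ near $1$, $\mathrm{MDP}_k$ is communicating and nondegenerate and has finite index $w_k$. Then $w_k\ge k+1$. For each $\beta$ sufficiently close to $1$, each $\nu$ and typical $g\in\mathcal U_k$,*

$$c(1-\beta)^{w_k-2}\le1-\dim F_g\le C(1-\beta)^{w_k-2}.$$

**Remark 3.** Every value of the index occurs. The MDP of Remark 2 is nondegenerate. Its cumulant gaps are those of the first reward and do not depend on $\beta$, so $w=k+1$. For $k\ge1$, a typical utility in $\mathcal U_k$ therefore has $1-\dim F_g$ of exact order $(1-\beta)^{k-1}$. In this example, control of the variance costs a fixed amount of dimension, and control that begins with the third moment costs an amount proportional to the interest rate.
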